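# $\ell_1$-norm quantile regression safe screening: a sharp threshold via the dual rank scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe screening rules remove features that are certain to be inactive. For differentiable losses they rely on the strong concavity of the dual problem, which fails for the pinball loss. In this paper, we determine when this failure matters. Consider the $\ell_1$-norm quantile regression with a Gaussian design, $n$ samples, $s$ active features and tuning parameter $\lambda$. We prove that safe screening has a sharp threshold at $s=2\sqrt\pi\,\lambda$. Below it, an explicit safe rule discards almost all inactive features after $O(\log^6 n)$ matrix-vector products. Above it, every safe rule with $T\le cs$ products discards only $O(T+1)$ features, even if it is given the Gram matrix and reads each feature that it tests. There, $\Theta(s)$ products are necessary and sufficient. The constant comes from the Gaussian isoperimetric function of the regression rank scores.

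**Index Terms.** $\ell_1$-norm quantile regression, Safe screening rule, Sharp threshold, Matrix-vector complexity.

## 1 Introduction

High-dimensional data often contain outliers or heavy-tailed errors. A standard estimator for such data is the $\ell_1$-norm quantile regression
$$\min_\beta\ \sum_{i=1}^n\rho_\tau(y_i-\mathbf x_i^T\beta)+\lambda\|\beta\|_1, \tag{1}$$
where $\rho_\tau$ is the pinball loss. See, e.g., Li and Zhu [1] and Belloni and Chernozhukov [2].

Many solvers for large instances use the data only through matrix-vector products. Examples are the proximal ADMM of Gu et al. [3] and gradient methods for the convolution-smoothed loss (Fernandes et al. [4], He et al. [5]). Each product is a pass over the data, so one would like to remove the inactive features early.

A screening rule is safe if it never removes an active feature. El Ghaoui et al. [6] introduced such rules, while Tibshirani et al. [7] gave heuristic ones. The gap safe rules of Ndiaye et al. [8] enclose the dual solution in a sphere that shrinks with the duality gap. Ndiaye et al. [9] bounded the time that they need to identify the active set. These results require a strongly concave dual, at least locally (Dantas et al. [10]), whereas the dual of (1) is a linear program. Shang and Kong [11] obtained a safe rule for (1) by replacing the dual box with its circumscribed sphere, and they reported high rejection ratios in experiments. To our knowledge, it has not been known when a cheap safe rule for (1) can discard almost all inactive features, or whether non-differentiability ever prevents this.

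In this paper, we answer both questions for Gaussian designs. The number of products that safe screening needs is
$$O(\log^6n)\ \text{ if } s\le(1-\delta)2\sqrt\pi\lambda,\qquad\quad \Theta(s)\ \text{ if } s\ge(1+\delta)2\sqrt\pi\lambda .$$
For the usual choice $\lambda\asymp\sqrt{n\log p}$, with $p$ features, the cost jumps from polylogarithmic to more than $\sqrt n$. On both sides, $O(\log n)$ products find the inactive set with high probability. What becomes expensive is certifying it.

For the upper bound, we evaluate a safe test at a smoothed fit with a very small bandwidth, rather than at the best available solution of (1). For the lower bound, we rotate the design so that the rule sees no change but the tested feature becomes active. Both arguments lead to the same function of the regression rank scores [12]. We compute it by showing that the rank scores of the interpolated samples are asymptotically uniform. Gibbs et al. [13] found the limiting distribution of the dual variables when the dimension is proportional to $n$; here the interpolated samples are a vanishing fraction. Hidden rotations are a classical tool for lower bounds (Nemirovski and Yudin [14]), recently used for linear systems by Dereziński et al. [15].

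The paper proceeds as follows. Section 2 fixes the model and recalls some tools. Section 3 builds the rule, Section 4 proves the lower bound and the threshold theorem, and Section 5 concludes.

## 2 Preliminaries

Fix $\tau\in(0,1)$, so that $\rho_\tau(x)=(\tau-1)x+\max\{x,0\}$. For a vector $r$, write $\rho(r)=\sum_i\rho_\tau(r_i)$. The design $X\in\mathbb R^{n\times p}$ has columns $X_j$, and $\|\cdot\|$ is the Euclidean or spectral norm. With $B=[\tau-1,\tau]^n$, the dual of (1) is
$$\max\{\langle\theta,y\rangle:\ \theta\in B,\ \|X^T\theta\|_\infty\le\lambda\}. \tag{2}$$
A pair $(\beta,\theta)$ is optimal if and only if it satisfies the KKT system
$$X^T\theta\in\lambda\,\partial\|\beta\|_1,\qquad \theta\in\partial\rho(y-X\beta).$$
In particular, if a dual solution has $|X_j^T\theta|<\lambda$, then $\beta_j=0$ in every solution of (1).

**Definition 2.1.** A *rule with $T$ products* knows $\tau,\lambda,y$ and the Gram matrix $X^TX$. It adaptively requests at most $T$ products $Xv$ or $X^Tu$. Then, for each $j$, it decides from this record and the entries of $X_j$ whether to discard feature $j$. Its computations are arbitrary Borel maps and may depend on a random seed. It is *safe* if, for all data and seeds, (1) has a solution with $\beta_j=0$ whenever $j$ is discarded. Its *rejection ratio* is the fraction of inactive features that it discards.

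This covers any matrix-vector solver followed by a test over a safe region. The rule of [11] needs three products when $y$ has no zero entry. The Gram matrix only strengthens our lower bound, and our own rule does not use it.

We let $n\to\infty$ in the following model.

- **(M1)** $X$ has independent $N(0,1)$ entries and $y=X\beta^0+\epsilon$. The vector $\beta^0$ has support $S$ of size $s$, and $1\le|\beta^0_j|\le n$ on $S$.
- **(M2)** The $\epsilon_i$ are i.i.d., independent of $X$, with $\tau$-quantile zero and finite variance. Their density $f$ is positive, bounded and $C^1$, and $|f'(x)/f(x)|\le C(1+|x|)$.
- **(M3)** $p\ge n$, $s\to\infty$, $\lambda\ge4\sqrt{n\log p}$ and $\lambda^2\max\{s,\lambda\}\log n=o(n^2)$.

For example, at $\tau=1/2$ the errors may be normal or $t(4)$. If $p=n^2$ and $\lambda=4\sqrt{n\log p}$, any diverging $s=o(n/\log^2n)$ is allowed. Condition (M3) implies $s\log p=o(n)$, $\lambda=o(n^{2/3})$ and $\log p=o(\lambda)$.

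Let $A=X_S$ have rows $a_i^T$, and let $A_I$ consist of the rows in $I$. Put $b=\lambda\,\mathrm{sign}(\beta^0_S)$. Positive constants $c,C$ depend only on $\tau,f,\delta$, and "w.h.p." means with probability tending to one. The standard normal density and distribution function are $\varphi$ and $\Phi$. The Gaussian isoperimetric function is $\gamma=\varphi\circ\Phi^{-1}$, with $\gamma(0)=\gamma(1)=0$.

We use three known results. The first follows from Gaussian singular value bounds [16] and a union bound.

**Lemma 2.1.** *Let $m\log p=o(n)$. W.h.p., $\|X_J^TX_J/n-I\|=o(1)$ uniformly over sets $J$ of at most $m$ columns. Also, w.h.p., $\|A_I\|^2\le C(s+|I|\log n)$ for all sets $I$ of rows.*

**Lemma 2.2** ([17, Theorem 5.1]). *Draw $n$ independent points from a law $P$, and fix a class of sets of VC dimension $v\ge1$. With probability at least $1-1/n$, every set $E$ in the class contains between $nP(E)/2-Cv\log n$ and $2nP(E)+Cv\log n$ of the points.*

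**Lemma 2.3** (Warren's theorem [18]). *If $m\ge l$, then $m$ real polynomials of degree at most $2$ in $l$ variables have at most $(16em/l)^l$ sign patterns.*

## 3 $\ell_1$-norm quantile regression screening rule

We start with the screening test. Its case $\beta=0$ is an instance of the general test in [6], and the cut $\langle\theta,X\beta\rangle\le\lambda\|\beta\|_1$ behind it is the Hölder half-space of Tran et al. [19].

**Theorem 3.1.** *Let $\beta\in\mathbb R^p$, $r=y-X\beta$ and $t>0$, and let $\theta$ be feasible for (2). If*
$$\frac1t\Big(\rho(r\pm tX_j)+\lambda\|\beta\|_1-\langle\theta,y\rangle\Big)<\lambda\quad\text{for both signs}, \tag{3}$$
*then feature $j$ has coefficient zero in every solution of (1).*

*Proof.* A dual solution $\theta^*$ satisfies
$$\langle\theta,y\rangle\pm tX_j^T\theta^*\le\langle\theta^*,r\pm tX_j\rangle+\langle X^T\theta^*,\beta\rangle\le\rho(r\pm tX_j)+\lambda\|\beta\|_1 .$$
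Hence $|X_j^T\theta^*|<\lambda$. ∎

Averaging (3) over a Gaussian column replaces the pinball loss by its Gaussian smoothing. This tells us how to choose $\beta$.

Let $\mathcal K$ be the set of distribution functions of finite mixtures of centered normal laws with standard deviations in $(0,n^{-1/4}]$. For $K\in\mathcal K$ and $\xi\sim K$, put
$$\ell_K(x)=\mathbb E\rho_\tau(x+\xi),\qquad\psi=\ell_K'=\tau-1+K .$$
Then $\rho_\tau\le\ell_K\le\rho_\tau+n^{-1/4}$. For $K=\Phi(\cdot/t)$ we write $\ell_t$. This function increases with $t$, and
$$\ell_t(x)-x\ell_t'(x)=t\varphi(x/t). \tag{4}$$
For $h\in\mathbb R^s$, define
$$F_K(h)=\sum_i\ell_K(\epsilon_i-a_i^Th)+b^Th,$$
and let $F_0$ be the same function with $\rho_\tau$ in place of $\ell_K$. By (M3), we can fix a sequence $R$ with
$$\lambda\sqrt s/n+n^{-1/8}=o(R),\qquad R^2\log n\to0 .$$

**Lemma 3.1.** *There is an event $\mathcal E$, depending only on $(A,\epsilon)$ and holding w.h.p., on which the following statements hold.*

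*(i) $A$ has full rank, $\|A\|^2\le2n$, and $\|A_I\|^2\le C(s+|I|\log n)$ for all $I$. Moreover, $\|\epsilon\|^2\le Cn$, and at least $cn$ errors satisfy $|\epsilon_i|\ge2$.*

*(ii) $F_0$ and all $F_K$, $K\in\mathcal K$, attain their minima, and only in $\|h\|<R$.*

*Proof.* Part (i) follows from Lemma 2.1 and the law of large numbers. Let $G(h)=\rho(\epsilon-Ah)-\rho(\epsilon)$. The function $x\mapsto\mathbb E[\rho_\tau(\epsilon_1-x)-\rho_\tau(\epsilon_1)]$ has value and slope zero at $0$, and its second derivative is $f$. Hence $\mathbb EG(h)\ge cn\|h\|^2$ for $\|h\|\le1$. Symmetrization and contraction give $\mathbb E\sup_{\|h\|\le R}|G-\mathbb EG|\le4R\sqrt{ns}$. So on $\|h\|=R$, simultaneously for $F=F_0$ and all $F=F_K$,
$$F(h)-F(0)\ge cnR^2-O_P(R\sqrt{ns})-\lambda\sqrt sR-n^{3/4}.$$
The right side is positive w.h.p., and convexity gives (ii). ∎

The next lemma is the source of the sharp constant. It holds however small the bandwidth is.

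**Lemma 3.2.** *Let $K\in\mathcal K$, let $h$ minimize $F_K$, and put $r=\epsilon-Ah$. For every Borel function $g:\mathbb R\to[0,1]$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big|\sum_{i=1}^ng(r_i)-s\int g\,dK\Big|\Big]\le o(s)+n\|f\|_\infty\int g(x)\,dx,$$
*where $o(s)$ is uniform in $K$ and $g$.*

*Proof.* Put $\theta=\psi(r)$, $D=\mathrm{diag}(K'(r_i))$ and $\pi_i=K'(r_i)a_i^T(A^TDA)^{-1}a_i\in[0,1]$. The minimizer is characterized by $A^T\theta=b$. It exists exactly when $b\in A^T(\mathrm{int}\,B)$, a condition that does not involve $\epsilon$. Implicit differentiation gives $\partial r_i/\partial\epsilon_i=1-\pi_i$. Integrating over $\epsilon_i$ with the other variables fixed,
$$\mathbb E[\mathbf 1_{\mathcal E}(1-\pi_i)g(r_i)]\le\|f\|_\infty\int g(x)\,dx .$$

It remains to treat $\sum_i\pi_ig(r_i)$. Given the data, draw a set $Z$ of $s$ rows with probability
$$\det(A_Z)^2\prod_{i\in Z}K'(r_i)\Big/\det(A^TDA).$$
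By the Cauchy–Binet formula these probabilities sum to one, and $\mathbb P(i\in Z\mid A,\epsilon)=\pi_i$. By Jensen's inequality, it suffices to show that for each fixed $\varepsilon>0$ the event
$$\mathcal B=\Big\{\Big|\sum_{i\in Z}g(r_i)-s\int g\,dK\Big|>\varepsilon s\Big\}$$
satisfies $\mathbb P(\mathcal E\cap\mathcal B)\to0$ uniformly.

*The conditional law of $r_Z$.* We use a change of variables of Kac–Rice type. Fix $Z$ and its complement $N$, and regard $b$ as a variable for the moment. For $A$ of full rank, the map
$$(A,h,r)\mapsto(A,\epsilon,b)=(A,\ r+Ah,\ A^T\psi(r))$$
is injective, with absolute Jacobian $\det(A^TDA)$. Where $\theta_N\ne0$, write
$$A_N=Y+\theta_Nz^T/\|\theta_N\|^2,\qquad Y^T\theta_N=0,\qquad z=b-A_Z^T\theta_Z .$$
Replacing $A_N$ by $(Y,b)$ contributes the Jacobian $\|\theta_N\|^{-s}$. The composite change of variables keeps $b$ as a coordinate, so it has the same Jacobian for each fixed $b$. The factor $\det(A^TDA)$ cancels the denominator in the law of $Z$. Hence $(Z,A_Z,Y,h,r)$ has density proportional to
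$$\det(A_Z)^2\,e^{-(\|A_Z\|_F^2+\|Y\|_F^2)/2}\,\|\theta_N\|^{-s}\,e^{-\Psi}\prod_{i\in Z}K'(r_i),$$
where
$$\Psi=\frac{\|z\|^2}{2\|\theta_N\|^2}-\sum_{i=1}^n\log f(\epsilon_i),\qquad\epsilon_Z=r_Z+A_Zh,\qquad\epsilon_N=r_N+Yh+\frac{\langle z,h\rangle}{\|\theta_N\|^2}\theta_N .$$
Thus, given $\Omega=(Z,A_Z,Y,h,r_N)$, the law of $r_Z$ is $K^{\otimes s}$ reweighted by $e^{-\Psi}$.

*The weight is nearly constant.* On $\mathcal E$, the variable $\Omega$ satisfies
$$\|h\|\le R,\qquad\|A_Z\|^2\le Cs\log n,\qquad\|r_N+Yh\|^2\le Cn,\qquad\|\theta_N\|^2\ge cn. \tag{5}$$
For the last bound, note that $\|Ah\|^2=o(n)$ and $s=o(n)$. So at least $cn$ indices in $N$ have $|r_i|\ge1$, and these have $|\theta_i|\ge\min\{\tau,1-\tau\}/2$.

Fix $\Omega$ satisfying (5), and let $r_Z$ vary. Then $\|z-b\|\le Cs\sqrt{\log n}\le C\lambda\sqrt s=C\|b\|$. We bound the three parts of $\Psi$.

- The first term varies by at most $C\lambda s^{3/2}\sqrt{\log n}/n=o(s)$.
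- The vector $\epsilon_N$ has norm at most $C\sqrt n$ and moves by at most $CsR\sqrt{\log n/n}$. By (M2), $\sum_{i\in N}\log f(\epsilon_i)$ varies by at most $CsR\sqrt{\log n}=o(s)$.
- Since $\|A_Zh\|=o(\sqrt s)$, we have
$$\Big|\sum_{i\in Z}\log\frac{f(\epsilon_i)}{f(0)}\Big|\le C(\sqrt s\|\epsilon_Z\|+\|\epsilon_Z\|^2)\le o(s)+n^{1/4}\|r_Z\|^2 .$$

So $\Psi$ is within $o(s)+n^{1/4}\|r_Z\|^2$ of a constant. Under $K^{\otimes s}$, the variables $\exp(2n^{1/4}\|r_Z\|^2)$ and $\exp(-n^{1/4}\|r_Z\|^2)$ both have expectation $e^{o(s)}$. The Cauchy–Schwarz and Hoeffding inequalities now give
$$\mathbb P(\mathcal B\mid\Omega)\le e^{o(s)}K^{\otimes s}(\mathcal B)^{1/2}\le2e^{o(s)-\varepsilon^2s}\to0 .$$
This completes the proof. ∎

Call the data *regular* if (1) has a solution $\beta^*$ with support $S$ whose residual vanishes exactly on a set $Z$ of $s$ rows, with $A_Z$ invertible. The KKT system then determines the dual solution $\theta^*$. Its rank scores are $\alpha_i=\theta_i^*+1-\tau\in[0,1]$, and we put
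$$\Gamma=\sum_{i\in Z}\gamma(\alpha_i).$$

**Lemma 3.3.** *W.h.p., the data are regular, $\beta^*$ is the unique solution of (1), and $|X_k^T\theta^*|\le\lambda/2$ for all $k\notin S$. On this event $(Z,\theta^*)$ is a function of $(A,\epsilon)$. Moreover,*
$$\Gamma=\frac{s}{2\sqrt\pi}+o_P(s).$$

*Proof.* Work on $\mathcal E$. The dual of minimizing $F_0$ is
$$\max\{\langle\theta,\epsilon\rangle:\ \theta\in B,\ A^T\theta=b\}. \tag{6}$$
Since $\epsilon$ has a density, almost surely (6) has a unique solution $\theta^*$, which is a vertex. Let $Z$ be the set of its coordinates that lie strictly inside the box. The rows in $Z$ are linearly independent. If $|Z|<s$, then $b-\sum_{i\notin Z}\theta_i^*a_i$ lies in their span. This has probability zero for each of the finitely many choices of $Z$ and $\theta^*_{Z^c}$.

So $|Z|=s$, and the minimizer of $F_0$ is $h^*=A_Z^{-1}\epsilon_Z$. Its other residuals are almost surely nonzero. Since $\|h^*\|<1$, the vector $\beta^*$ equal to $\beta^0_S+h^*$ on $S$ and zero elsewhere has the signs of $\beta^0$.

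The other columns are independent of $\theta^*$, and $\|\theta^*\|^2\le n$. They all satisfy $|X_k^T\theta^*|\le\lambda/2$, except with probability $2pe^{-\lambda^2/(8n)}\le2/p$. The KKT system gives optimality. It also forces every solution to vanish off $S$ and to interpolate $Z$, which gives uniqueness.

Now take $K=\Phi(\cdot/t)$, with minimizer $h^t$, residual $r^t$ and $\theta^t=\psi(r^t)$. The vector $\theta^t$ is feasible for (6). By (4), its duality gap is
$$F_0(h^t)-\langle\theta^t,\epsilon\rangle=\rho(r^t)-\langle\theta^t,r^t\rangle\le nt .$$
So, for fixed $n$, we have $\theta^t\to\theta^*$ as $t\to0$, and
$$\sum_i\varphi(r_i^t/t)=\sum_i\gamma(\theta_i^t+1-\tau)\to\Gamma .$$
Apply Lemma 3.2 with $g=\varphi(\cdot/t)$. Here $\int g\,dK=\int\varphi^2=1/(2\sqrt\pi)$ and $\int g\,dx=t$. Fatou's lemma gives $\mathbb E[\mathbf 1_{\mathcal E}|\Gamma-s/(2\sqrt\pi)|]=o(s)$. ∎

We can now state the rule. Put $\omega=\log\log n$ and
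$$m=\Big\lceil\frac{n^2}{\lambda^2\log n}\Big\rceil,\qquad t=\frac{\lambda}{\omega n},\qquad t_0=\frac{\omega\lambda\log n}{n},\qquad\eta=\frac1{\omega^4\log^2n}.$$
Let $K=(1-\eta)\Phi(\cdot/t)+\eta\Phi(\cdot/t_0)$, which belongs to $\mathcal K$ for large $n$. The second component only serves to make $F_K$ well conditioned. Let $H_m$ keep the $m$ entries of largest magnitude.

1. From $\beta=0$, make $\lceil\log n\rceil$ hard thresholding steps [20], $\beta\leftarrow H_m(\beta+X^T(y-X\beta)/n)$. Let $\hat S=\{j:|\beta_j|>1/2\}$ and $\hat A=X_{\hat S}$.
2. From $v=0$, make $\lceil\log n\rceil$ steps $v\leftarrow v+\hat A^T(y-\hat Av)/n$, and put $\sigma=\mathrm{sign}(v)$. Then make $\lceil\log^6n\rceil$ steps
$$v\leftarrow v+\frac{\hat A^T\psi(y-\hat Av)-\lambda\sigma}{n\omega^3\log^2n}.$$
3. Let $\beta$ be $v$ extended by zeros, $r=y-X\beta$, and $\theta=\psi(r)/\max\{1,\|X^T\psi(r)\|_\infty/\lambda\}$. Discard every feature that passes (3).

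This rule uses $O(\log^6n)$ products and does not need to know $s$ or $f$. The vector $\theta$ is always feasible, so the rule is safe for all data by Theorem 3.1.

**Theorem 3.2.** *Assume (M1)–(M3) and $s\le(1-\delta)2\sqrt\pi\lambda$ for a fixed $\delta\in(0,1)$. The rejection ratio of this rule tends to one in probability. If also $\lambda\ge(4/\delta)\sqrt{n\log p}$, then w.h.p. it discards every inactive feature.*

*Proof. The support.* We have $m\ge s$ for large $n$, and $m\log p=o(n)$. Let $\beta^+$ be the iterate after $\beta$ in Step 1, and let $J=S\cup\mathrm{supp}(\beta^+)$. The best approximation property of $H_m$ and Lemma 2.1 give
$$\|\beta^+-\beta^0\|\le2\big\|\big(\beta-\beta^0+X^T(y-X\beta)/n\big)_J\big\|\le o(1)\|\beta-\beta^0\|+2\sqrt{2m}\,\|X^T\epsilon\|_\infty/n .$$
W.h.p. $\|X^T\epsilon\|_\infty\le C\sqrt{n\log p}$, so the last term is $o(1)$. Since $\|\beta^0\|\le n^{3/2}$, Step 1 ends with error $o(1)$, and $\hat S=S$.

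We may therefore analyze Step 2 with $A$ in place of $\hat A$, so that its output is a function of $(A,\epsilon)$. By the same estimate, its first phase ends within $o(1)$ of $\beta^0_S$, and $\lambda\sigma=b$. Its second phase is gradient descent on $F_K$ in the variable $h=v-\beta^0_S$.

*The Hessian.* Write $r_i(h)=\epsilon_i-a_i^Th$. Apply Lemma 2.2 to the points $(a_i,\epsilon_i)$ and to Boolean combinations of four half-spaces, a class of VC dimension $O(s)$. Note that $s\log n=o(nt_0)$. So w.h.p., for all $\|h\|\le1$, all unit vectors $u$ and all $x\ge t_0$,
$$\#\{i:|r_i(h)|\le x\}\le Cnx,\qquad\#\{i:|r_i(h)|\le t_0,\ |a_i^Tu|\ge1\}\ge cnt_0 .$$
For the second bound we used $\mathbb P(|a_i^Th|\le2,\ |a_i^Tu|\ge1)\ge1/4$ and the positivity of $f$ on $[-3,3]$.

Since $\varphi(x/t_0)\le\sum_{l\ge1}\varphi(l-1)\mathbf 1\{|x|\le lt_0\}$, the first bound and Lemma 3.1(i) give
$$\sum_i\varphi(r_i(h)/t_0)\le Cnt_0,\qquad\Big\|\sum_i\varphi(r_i(h)/t_0)a_ia_i^T\Big\|\le Cnt_0\log n. \tag{7}$$
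Also, $\eta\varphi(x/t_0)/t_0\le K'(x)\le\varphi(x/t_0)/t$. Hence on the unit ball
$$c\eta nI\preceq\nabla^2F_K\preceq Cn\omega^2\log^2n\,I .$$
Each gradient step contracts the distance to the minimizer $\hat h$ by the factor $1-c/(\omega^7\log^4n)$. The iterates stay in the unit ball, and the final distance is smaller than any power of $1/n$.

*The test.* As in Lemma 3.3, w.h.p. $|X_k^T\psi(r)|\le\lambda/2$ for all $k\notin S$. So the scaling factor in Step 3 differs from $1$ by less than any power of $1/n$. Replacing $\theta$ by $\psi(r)$ changes the left side of (3) by $o(1)$, and we make this replacement.

Let $\hat r=r(\hat h)$. At the exact minimizer, $A^T\psi(\hat r)=b$ gives $\lambda\|\beta\|_1-\langle\psi(\hat r),y\rangle=-\langle\psi(\hat r),\hat r\rangle$. Fix $j\notin S$ and condition on $(A,\epsilon)$. By $\ell_t\le\ell_K$ and (4), the left side of (3) has mean at most
$$\frac1t\sum_i\big(\ell_K(\hat r_i)-\hat r_i\psi(\hat r_i)\big)+o(1)\le\sum_i\varphi(\hat r_i/t)+\frac{\eta t_0}t\sum_i\varphi(\hat r_i/t_0)+o(1).$$
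By Lemma 3.2 and $nt=o(\lambda)$, the first sum is $s/(2\sqrt\pi)+o_P(\lambda)$. By (7), the second term is at most $C\eta nt_0^2/t=C\lambda/\omega$. So w.h.p. the mean is at most $(1-\delta/2)\lambda$.

The left side of (3) is a $\sqrt n$-Lipschitz function of $X_j$. By Gaussian concentration, feature $j$ fails the test with conditional probability at most $2e^{-\delta^2\lambda^2/(8n)}$. Markov's inequality gives the first claim, and a union bound gives the second. ∎

## 4 $\ell_1$-norm quantile regression screening threshold

In this section, we show that no safe rule can pass the threshold of Theorem 3.2. Suppose that an orthogonal matrix $O$ fixes the column $X_j$, every $u$ in the rule's products $X^Tu$, and every answer $Xv$. Then the rule makes the same decision about $j$ on $(X,y)$ and on $(OX,y)$. The first lemma gives conditions under which such an $O$ makes $j$ active.

**Lemma 4.1.** *Let the data be regular and $j\notin S$. Let $L$ be a subspace with $A\beta_S^*\in L$ and $\theta^*\notin L$. Suppose that $d,e\in\mathbb R^n$ satisfy the following conditions.*

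*(a) $d$ is supported on $Z$, and $\theta^*+d\in B$.*

*(b) $A^Te=0$, and $e\notin L+\mathbb R\theta^*+\mathrm{range}(A)$.*

*(c) $\|d\|=\|e\|$, and $d-e$ is orthogonal to $L+\mathbb R\theta^*$.*

*(d) $|X_j^T(\theta^*+e)|>\lambda$, and $|X_k^T(\theta^*+e)|\le\lambda$ for $k\ne j$.*

*Then there is an orthogonal $O$ fixing $L$ pointwise such that every solution of (1) for $(OX,y)$ has $\beta_j\ne0$.*

*Proof.* Put $\theta'=\theta^*+d$. By (c), the reflection that exchanges $d$ and $e$ fixes $L$ and sends $\theta^*+e$ to $\theta'$. Among all orthogonal matrices with these two properties, choose $O$ to maximize the rank of $(OA)_Z$.

We claim that $(OA)_Z$ is invertible. Otherwise, there is a nonzero $x=OAv$ that vanishes on $Z$. There is also a nonzero $z$, supported on $Z$, with $(OA)^Tz=0$. We show that neither lies in $V=L+\mathbb R\theta'$.

- Suppose $x=l+\kappa\theta'$ with $l\in L$. Then $Av=l+\kappa(\theta^*+e)$, so $\kappa=0$ by (b). Hence $x=l=Av$, and $A_Zv=0$. This is a contradiction.
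- Suppose $z=l+\kappa\theta'$ with $l\in L$. Then $0=A^TO^Tz=A^T(l+\kappa\theta^*)$ by (b). The vector $l+\kappa\theta^*=z-\kappa d$ is supported on $Z$, so it is zero. Since $\theta^*\notin L$, we get $\kappa=0$ and $z=0$. This is again a contradiction.

So there is a unit vector $w\perp V$ that is orthogonal to neither $x$ nor $z$. Replacing $O$ by $(I-2ww^T)O$ preserves both properties and adds $-2w_Z(w^TOA)$ to $(OA)_Z$. The two factors of this update lie outside the column space and the row space of $(OA)_Z$, respectively. The rank therefore increases, which proves the claim.

For $(OX,y)$, the residual of $\beta^*$ is unchanged, and $(OX)^T\theta'=X^T(\theta^*+e)$. Hence $(\beta^*,\theta')$ satisfies the KKT system of the problem with column $j$ deleted. Any dual solution of that problem agrees with $\theta'$ off $Z$ and has the same product with $OA$. By the claim, it equals $\theta'$.

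If the full problem had a solution with $\beta_j=0$, the two problems would have the same value. A dual solution of the full problem would then equal $\theta'$. But $\theta'$ violates the $j$th constraint by (d). ∎

The condition $\theta^*\notin L$ says that the rule has not found the exact dual solution. This is almost always so.

**Lemma 4.2.** *Fix a deterministic rule with $T$ products, where $2T+5<s\le n/2$. Let $L_0$ be the span of $y$, $A\beta_S^*$, the vectors $u$ in its products $X^Tu$, and its answers $Xv$. For Lebesgue almost all regular data, $\theta^*\notin L_0+\mathbb RX_j$ for every $j$.*

*Proof.* Fix $j$, the set $Z$ with complement $N$, the vector $b\in\{\pm\lambda\}^s$ and the values $\theta^*_N\in\{\tau-1,\tau\}^N$. There are finitely many choices. Call $\theta$ a *target* if $\theta_N=\theta_N^*$ and $A^T\theta=b$.

With $r_Z=0$, the map $(X,\beta_S,r_N)\mapsto(X,A\beta_S+r)$ is a diffeomorphism on $\{\det A_Z\ne0\}$. By Fubini's theorem, we may fix $\beta_S$ and $r_N$ and take $X$ standard Gaussian. Consider $T+3$ adaptive products: first $A\beta_S$, which reveals $y$, then $X^Ty$, then the products of the rule, and finally $X_j$. Let $V_i$ be the span of the vectors $u$ and answers $Xv$ among the first $i$ products. We show by induction that almost surely $V_i$ contains no target. This is clear for $V_0=\{0\}$.

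Write $X=Q\Sigma$, where $\Sigma\in\mathbb R^{n\times p}$ has rank $n$ and is determined by the Gram matrix, and $Q$ is an independent Haar orthogonal matrix. Each product with $X$ amounts to one product with $Q$ or $Q^T$. Given the record after $i$ products, $Q$ is known on $V_i'=Q^TV_i$, and it is a uniformly random isometry from $V_i'^\perp$ onto $V_i^\perp$. This is the usual conditioning property of the Haar measure; see [21] and [15].

Suppose the next product is $X^Tu$. We may assume $0\ne u\perp V_i$. If $V_{i+1}$ contains a new target, then $\Sigma_S^TQ^Tu=A^Tu$ lies in the known space $A^TV_i+\mathbb Rb$, of dimension at most $i+1$. But $Q^Tu$ is uniform on a sphere of $V_i'^\perp$, and $\Sigma_S^T$ maps $V_i'^\perp$ onto a space of dimension at least $s-i>i+1$. So this has probability zero.

Suppose the next product is $Xv$. If $\Sigma v\in V_i'$, the span does not change. Otherwise, the component $w$ of the answer in $V_i^\perp$ is uniform on a sphere. A new target forces $w_N\in(V_i)_N+\mathbb R\theta_N^*$, a space of dimension at most $i+1$. Restriction to $N$ maps $V_i^\perp$ onto a space of dimension at least $n-s-i>i+1$. So this also has probability zero. ∎

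We need the vector $d$ to be orthogonal to a subspace chosen by the rule. The next lemma shows that, whatever this subspace is, $d$ can still have inner product nearly $\Gamma$ with most features.

**Lemma 4.3.** *Fix $\varepsilon\in(0,1)$. There is an integer $C_1=C_1(\varepsilon)$ with the following property. Let $\alpha\in[0,1]^s$ and $\Lambda=\prod_i[-\alpha_i,1-\alpha_i]$. Let $g_1,\dots,g_p$ be independent $N(0,I_s)$ vectors, with $\log p=o(s)$. W.h.p., uniformly in $\alpha$, the following holds for every $1\le k\le s/C_1$ and every subspace $W$ of dimension at most $k$. Fewer than $C_1k$ indices $j$ satisfy*
$$\max\{\langle d,g_j\rangle:d\in\Lambda,\ d\perp W\}<\sum_i\gamma(\alpha_i)-\varepsilon s. \tag{8}$$

*Proof.* Let $\chi_i(x)=\max\{x,0\}-\alpha_ix\ge0$. By linear programming duality, the left side of (8) equals $\min_{w\in W}\sum_i\chi_i(g_{ij}-w_i)$. Put
$$d_{ij}=\mathbf 1\{g_{ij}>\Phi^{-1}(1-\alpha_i)\}-\alpha_i .$$
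These variables are independent, with $\mathbb Ed_{ij}=0$ and $\mathbb Ed_{ij}g_{ij}=\gamma(\alpha_i)$. Also, $\chi_i(x)\ge d_{ij}x$ for all $x$.

Choose $M\ge1$ with $2\mathbb E[|g_{11}|\mathbf 1\{|g_{11}|>M\}]\le\varepsilon/3$. For a real $w$, let $\bar w$ be $w$ clipped to $[-M,M]$. Then
$$\chi_i(g_{ij}-w)\ge\zeta_{ij}-d_{ij}\bar w,\qquad\zeta_{ij}=d_{ij}g_{ij}-2|g_{ij}|\mathbf 1\{|g_{ij}|>M\}.$$
Indeed, if $|g_{ij}|\le M$, then $\chi_i(g_{ij}-w)\ge\chi_i(g_{ij}-\bar w)\ge d_{ij}(g_{ij}-\bar w)$. Otherwise, the right side is nonpositive.

Suppose that (8) holds on a set $J$ of $\nu=C_1k\le s$ indices. The corresponding minimizers form an $s\times\nu$ matrix $(w_{ij})$ of rank at most $k$. Summing over $i$ and $j\in J$, one of two events must occur.

- The sum $\sum\zeta_{ij}$ is below its mean by $\varepsilon s\nu/3$. For fixed $J$, this has probability at most $e^{-c\varepsilon^2s\nu}$, because $|\zeta_{ij}|\le3|g_{ij}|$.
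- We have $\sum d_{ij}\bar w_{ij}>\varepsilon s\nu/3$. Since $\bar w=-M+\int_{-M}^M\mathbf 1\{w>x\}dx$, some set $E=\{(i,j):w_{ij}>x\}$, with $x\in\mathbb R$, satisfies $|\sum_Ed_{ij}|\ge\varepsilon s\nu/(9M)$.

We count the sets $E$ as in Srebro et al. [22]. After factoring the matrix, the numbers $w_{ij}-x$ are quadratic polynomials in $k(s+\nu)+1\le3ks$ variables. By Lemma 2.3, there are at most $(15C_1)^{3ks}$ such sets. By Hoeffding's inequality, each satisfies the last bound with probability at most $2e^{-2\varepsilon^2s\nu/(81M^2)}$.

Choose $C_1\ge3$ with $3\log(15C_1)\le\varepsilon^2C_1/(81M^2)$. Then, for fixed $J$, the second event has probability at most $2e^{-\varepsilon^2s\nu/(81M^2)}$. Finally, take a union bound over the at most $p^\nu=e^{o(s\nu)}$ sets $J$, and over $k$. ∎

**Theorem 4.1.** *Assume (M1)–(M3) and $s\ge(1+\delta)2\sqrt\pi\lambda$ for a fixed $\delta>0$. There are $c,C>0$ such that every safe rule with $T\le cs$ products w.h.p. discards at most $C(T+1)$ features.*

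*Proof.* Condition on the seed. By Lemma 3.3, there is a fixed $\varepsilon>0$ such that w.h.p. $\Gamma-\varepsilon s>\lambda$, and no feature of $S$ can be discarded. Let $L_0$ be as in Lemma 4.2, and put
$$L_1=L_0+\mathbb R\theta^*,\qquad V=L_1+\mathrm{range}(A),\qquad k_0=T+3\ge\dim L_1 .$$
Choose $c$ so small that $k_0\le s/\max\{C_1,2000\}$ for large $n$. Let $P_V$ be the orthogonal projection onto $V$, and let $P_A$ be the one onto $\mathrm{range}(A)$. The columns outside $S$ are independent of $(A,\epsilon)$. So w.h.p. they all satisfy
$$\|(X_j)_Z\|+\|P_AX_j\|\le2\sqrt s+4\sqrt{\log p}=o(\sqrt n).$$

We set aside two groups of features. First, apply Lemma 4.3 conditionally on $(A,\epsilon)$ to the vectors $(X_j)_Z$, $j\notin S$, and also to their negatives, with $W=(L_1)_Z$. This is allowed because $\log p=o(\lambda)=o(s)$. Set aside the at most $2C_1k_0$ features for which (8) holds with either sign.

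Second, the projection $P'=P_V-P_A$ has rank at most $k_0$. By Lemma 2.1, $\sum_{j\in J}\|P'X_j\|^2\le2nk_0$ whenever $|J|\le s$. Hence at most $1000k_0$ features have $\|P'X_j\|^2\ge n/500$, and we set them aside too.

Let $j\notin S$ be any remaining feature. Then $\|P_VX_j\|\le\sqrt n/20$. We show that $j$ is not discarded.

Let $\varsigma\in\{\pm1\}$ satisfy $\varsigma X_j^T\theta^*\ge0$. Since (8) fails for $\varsigma(X_j)_Z$, there is a vector $d\perp L_1$, supported on $Z$, with $\theta^*+d\in B$ and $\varsigma\langle d,X_j\rangle>\lambda$. Shrinking $d$ if necessary, we may assume $|\langle d,X_j\rangle|\le2\lambda$. Note that $\|d\|\le\sqrt s$.

Put $q=X_j-P_VX_j$. By Lemma 2.1, $\|q\|^2\ge0.99n$, and $|\langle X_k,q\rangle|\le0.06n$ for $k\notin S\cup\{j\}$. Choose a unit vector $\xi$ orthogonal to $V+\mathbb RX_j$ with $|\langle X_k,\xi\rangle|\le4\sqrt{\log p}$ for all $k\notin S$. A uniformly random choice works with positive probability, because this orthogonal complement has dimension at least $n/2$. Define
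$$e=\frac{\langle d,X_j\rangle}{\|q\|^2}\,q+\kappa\xi,\qquad\kappa=\Big(\|d\|^2-\frac{\langle d,X_j\rangle^2}{\|q\|^2}\Big)^{1/2}.$$
Here $\kappa>0$, since $|\langle d,X_j\rangle|\le\|d\|\,\|(X_j)_Z\|<\|d\|\,\|q\|$.

We check Lemma 4.1 with $L=L_0+\mathbb RX_j$. Almost surely $\theta^*\notin L$, by Lemma 4.2. Condition (a) holds by the choice of $d$. We have
$$e\perp V,\qquad e\notin V+\mathbb RX_j,\qquad\|e\|=\|d\|,\qquad\langle e,X_j\rangle=\langle d,X_j\rangle .$$
These give (b), (c) and $|X_j^T(\theta^*+e)|>\lambda$. The constraints in $S$ are unchanged. For $k\notin S\cup\{j\}$,
$$|X_k^T(\theta^*+e)|\le\frac\lambda2+\frac{2\lambda\cdot0.06}{0.99}+4\sqrt{s\log p}<\lambda ,$$
because $4\sqrt{s\log p}\le\lambda\sqrt{s/n}=o(\lambda)$. So (d) holds.

Lemma 4.1 gives data $(OX,y)$ on which $j$ is active in every solution. These data have the same Gram matrix, the same column $j$, and the same answers to all products of the rule. A safe rule must therefore keep $j$. In total, at most $(2C_1+1000)(T+3)$ features are discarded. ∎

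Combining the two bounds, we obtain the main result.

**Theorem 4.2 (Sharp threshold).** *Assume (M1)–(M3), and fix $\delta\in(0,1)$.*

*(i) If $s\le(1-\delta)2\sqrt\pi\lambda$, there is a safe rule with $O(\log^6n)$ products whose rejection ratio tends to one in probability.*

*(ii) If $s\ge(1+\delta)2\sqrt\pi\lambda$, the rejection ratio of every safe rule with at most $cs$ products tends to zero in probability. On the other hand, a safe rule with $s+O(\log n)$ products w.h.p. discards every inactive feature.*

*Proof.* Part (i) is Theorem 3.2. The first claim of (ii) follows from Theorem 4.1, since $s=o(p)$.

For the second claim, run Step 1, whose analysis did not use the bound on $s/\lambda$. Read the columns in $\hat S$ with one product each, and discard nothing if this exceeds the budget. Solve (2) restricted to these columns. With one more product, check whether the resulting $\theta$ is feasible for the full problem. If so, it is optimal, and we discard all $j$ with $|X_j^T\theta|<\lambda$. By Lemma 3.3, w.h.p. these are all the features outside $S$. ∎

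**Remark 4.1.** The barrier is due to the loss. For the Lasso, the Gram matrix and the single product $X^Ty$ determine the solution for every $s$. For (1), Step 1 finds the inactive set w.h.p. with $O(\log n)$ products on both sides of the threshold, but above it no safe rule can act on this knowledge.

**Remark 4.2.** Theorem 4.1 does not need a linear model. Let $(A,y)$ have any joint density, and let the other columns be independent standard Gaussian vectors, independent of $(A,y)$. Assume (M3). The same proof applies whenever, w.h.p., the problem restricted to $A$ is regular and $\Gamma>\lambda+\varepsilon s$.

**Remark 4.3.** Theorem 4.1 also covers dynamic rules, which delete columns during the run, provided that each test is safe for the current reduced problem whatever has been deleted. There are finitely many deletion schedules, so Lemma 4.2 holds for all of them at once. Lemma 4.1 is unaffected by deleting columns outside $S\cup\{j\}$. The bound then applies to the total number of discarded features.

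## 5 Conclusion

In this paper, we located the point at which the non-differentiability of the pinball loss begins to obstruct safe screening. The deciding quantity is $\Gamma=\sum_{i\in Z}\gamma(\alpha_i)$, which is asymptotically $s/(2\sqrt\pi)$ in the Gaussian model. When $\Gamma$ is below $\lambda$, an explicit test at a smoothed fit removes almost all inactive features after polylogarithmically many products. When it is above $\lambda$, safe screening needs the same order of products as reading all active columns and solving the problem exactly.

Our results are asymptotic, and the exponent $6$ has not been optimized. The lower bound counts products. It is not a running time bound for methods that access the active columns entrywise, such as coordinate descent or interior point methods. It also concerns rules that never err. The cost of rules with a fixed positive error probability, and the threshold for correlated features, remain to be determined.

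## References

[1] Y. Li and J. Zhu, "L1-norm quantile regression," *J. Comput. Graph. Statist.*, 2008.

[2] A. Belloni and V. Chernozhukov, "ℓ1-penalized quantile regression in high-dimensional sparse models," *Ann. Statist.*, 2011.

[3] Y. Gu, J. Fan, L. Kong, S. Ma and H. Zou, "ADMM for high-dimensional sparse penalized quantile regression," *Technometrics*, 2018.

[4] M. Fernandes, E. Guerre and E. Horta, "Smoothing quantile regressions," *J. Bus. Econom. Statist.*, 2021.

[5] X. He, X. Pan, K. M. Tan and W.-X. Zhou, "Smoothed quantile regression with large-scale inference," arXiv:2012.05187.

[6] L. El Ghaoui, V. Viallon and T. Rabbani, "Safe feature elimination for the LASSO and sparse supervised learning problems," arXiv:1009.4219.

[7] R. Tibshirani et al., "Strong rules for discarding predictors in lasso-type problems," *J. R. Stat. Soc. B*, 2012.

[8] E. Ndiaye, O. Fercoq, A. Gramfort and J. Salmon, "Gap safe screening rules for sparsity enforcing penalties," *J. Mach. Learn. Res.*, 2017.

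[9] E. Ndiaye, O. Fercoq and J. Salmon, "Screening rules and its complexity for active set identification," arXiv:2009.02709.

[10] C. F. Dantas, E. Soubies and C. Févotte, "Expanding boundaries of Gap Safe screening," *J. Mach. Learn. Res.*, 2021.

[11] P. Shang and L. Kong, "ℓ1-norm quantile regression screening rule via the dual circumscribed sphere," arXiv:2012.09395.

[12] C. Gutenbrunner and J. Jurečková, "Regression rank scores and regression quantiles," *Ann. Statist.*, 1992.

[13] I. Gibbs, J. J. Cherian and E. J. Candès, "Correcting the coverage bias of quantile regression," arXiv:2511.00820.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of Ax = b," arXiv:2602.04842.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, 2001.

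[17] S. Boucheron, O. Bousquet and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM Probab. Stat.*, 2005.

[18] N. Alon, "Tools from higher algebra," in *Handbook of Combinatorics*, 1995.

[19] T.-L. Tran, C. Elvira, H.-P. Dang and C. Herzet, "Beyond GAP screening for Lasso by exploiting new dual cutting half-spaces," arXiv:2203.00987.

[20] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, 2009.

[21] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[22] N. Srebro, N. Alon and T. Jaakkola, "Generalization error bounds for collaborative prediction with low-rank matrices," *NIPS*, 2004.
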